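# The two-class traffic equilibrium problem with piecewise affine costs is PPAD-complete on parallel arcs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergent methods for the multimodal traffic equilibrium problem rely on some form of monotonicity. We show that, without such a property, computing an exact equilibrium is PPAD-complete already for two classes on a network with two nodes. The costs of each arc depend only on its own two flows. They are piecewise affine with a bounded number of pieces, and all their slopes can be taken arbitrarily close to 1. With affine costs, the problem is PPAD-complete for two classes on series-parallel networks, and for some fixed number of classes on parallel arcs. These results need numbers written in binary: for a fixed number of classes on a series-parallel network, we give an approximation method that is polynomial in the inverse of the relative accuracy.

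**Key-words:** asymmetric traffic assignment, nested monotonicity, parallel arcs, PPAD

## 1 Introduction

In the multimodal traffic equilibrium problem, several classes of vehicles share each arc and delay one another asymmetrically. The resulting variational inequality is in general neither monotone nor the optimality condition of an optimization problem. Wynter (2001), and then Marcotte and Wynter (2004), gave a convergent algorithm for two classes under the *nested monotonicity* condition of Cohen and Chaplais (1988). The examples of Wynter (2001) concern two classes on parallel arcs, and the condition fails in some of them. One may ask whether, on so simple a network, an efficient algorithm needs any condition of this kind.

Earlier results suggest that it might not. Meunier and Pradeau (2014) give a polynomial algorithm for fixed numbers of classes and nodes, when each class has an increasing affine cost in the *total* flow on the arc. The known hardness proofs encode a bimatrix game and use many separate points of interaction. Klimm and Warode (2020) do so with two classes on a planar network that grows with the game. Griesbach et al. (2025, Lemma 3.3) use parallel arcs, but the cost of an arc depends on the flows of other arcs.

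When each parallel arc depends on its own two flows only, the arcs communicate through two demand equations and two equilibrium costs. We show that this is enough to make the problem as hard as computing a Nash equilibrium. Exact computation is PPAD-complete in each of the following cases.

- There are two classes on parallel arcs. The costs are piecewise affine, with a bounded number of pieces and all slopes in $[1-\rho,1+\rho]$, for any rational $\rho\in(0,1)$ (Theorem 4.1). For $\rho=0$ this would be the classical single-class model.
- There are two classes on a series-parallel network, with affine nondecreasing costs (Theorem 4.3).
- There is a certain fixed number of classes on parallel arcs, with affine nondecreasing costs (Theorem 4.4). So the theorem of Meunier and Pradeau does not extend to multimodal costs, unless PPAD is solvable in polynomial time.

The case of two classes, affine costs and parallel arcs, all together, is not settled here.

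Two ingredients of the proof are classical. One is the relay of hysteresis theory (Preisach, 1935). The other is the packing of many equations into one by rapidly decreasing weights (Karp, 1972). Hardness at exponentially fine accuracy is also known for anonymous games (Chen, Durfee and Orfanou, 2015) and tree polymatrix games (Deligkas, Fearnley and Savani, 2020). Our construction starts from the observation that a hierarchy of arcs can evaluate a circuit. It then passes continuously from one hierarchy to another without creating spurious equilibria.

Section 2 states the problem. Section 3 constructs the two hierarchies and the passage between them. Section 4 turns this construction into traffic costs. Section 5 gives two algorithms that mark the limits of the hardness results, and Section 6 concludes.

## 2 The multimodal problem on the simplest networks

A *series-parallel network* is built from single arcs by series and parallel composition. There are $K$ classes, and class $k$ sends a rational demand $d^k>0$ from the origin to the destination. The flows on arc $a$ are $x_a=(x_a^1,\dots,x_a^K)$.

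**Assumption 2.1** The cost $t_a^k$ of class $k$ on arc $a$ depends only on $x_a$. It is given as a maximum of minima of affine functions with nonnegative rational coefficients, written in binary.

Every continuous piecewise affine function on a closed convex domain is a maximum of minima of its own affine pieces (Ovchinnikov, 2002). In the plane this representation can be computed in polynomial time.

**Definition 2.2** A path is *used* by class $k$ if all its arcs carry flow of that class. A feasible flow is an *$\varepsilon$-equilibrium* if, for each class, every used path costs at most $\varepsilon$ more than a cheapest path. An *equilibrium* is a $0$-equilibrium, that is, a feasible $x$ such that
$$\sum_a\langle t_a(x_a),\,x'_a-x_a\rangle\ge0\quad\text{for all feasible }x'.\tag{1}$$

The source of the difficulty can be seen in the arc of Wynter (2001, Section 2), where $t^1=1.5x^1+5x^2+30$ and $t^2=1.3x^1+2.6x^2+28$. If the equilibrium costs are $(52,42)$, this arc may carry class 1 alone, class 2 alone, or a mixture. The costs do not determine its state, so an arc can store information.

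We write $[z]_p^q=\min(q,\max(p,z))$.

**Lemma 2.3** *Under Assumption 2.1, computing an equilibrium on a series-parallel network is in PPAD.*

*Proof:* For each parallel composition and each class, take a variable $q\in[0,d^k]$. Working down the decomposition, send $q'=[q]_0^f$ of the incoming flow $f$ to the first branch. Working up, compute the cheapest path costs $\pi_1,\pi_2$ of the two branches. Map $q$ to $[q'-\pi_1+\pi_2]_0^f$. At a fixed point, flow enters only cheapest branches, so the flow is an equilibrium. The map is a circuit made of sums, rational constants and multiples, minima and maxima. Finding an exact fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010). ∎

**Lemma 2.4** *For an instance on parallel arcs there is an $\varepsilon>0$ of polynomial bit length such that any rational $\varepsilon$-equilibrium yields an equilibrium in polynomial time.*

*Proof:* Fix the support of the given flow, and the order at that flow of the affine terms in each cost. Consider the feasible flows that respect these orders weakly and vanish off the support. Over them, minimize $\tau\ge0$ subject to $t_a^k\ge\pi^k$ everywhere and $t_a^k\le\pi^k+\tau$ on the support. This linear program has size polynomial in the instance alone, and value at most $\varepsilon$. For a suitable $\varepsilon$ of polynomial bit length, its value is therefore zero. ∎

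We reduce from the problem that defines PPAD (Papadimitriou, 1994).

**Definition 2.5** [End of Line] Given Boolean circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ with $P(0)=0\ne S(0)$, find $X$ such that $P(S(X))\ne X$, or $X\neq0$ such that $S(P(X))\ne X$.

## 3 Two hierarchies of relays

Fix an instance of End of Line. The large constants $M$ and $R$ are chosen below.

**Definition 3.1** [Relay] A *relay* has a height $r\in\{1,2\}$ and thresholds $u^-<u^+$ in $(-R,R)$. Its *level* $\theta$ and a scalar $u$ are constrained to lie on a polygonal line. For $r=1$, the successive nodes $(\theta,u)$ of this line are
$$(0,-R),\ (0,u^+),\ (\tfrac12,u^+),\ (\tfrac12,u^-),\ (1,u^-),\ (1,R).$$
For $r=2$, the last node is replaced by $(1,u^+),(\tfrac32,u^+),(\tfrac32,u^-),(2,u^-),(2,R)$.

A level is *settled* if it is a multiple of $\frac12$. Two properties follow from the definition.

- **(R1)** If $u>u^+$ then $\theta=r$. If $u<u^-$ then $\theta=0$.
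- **(R2)** If the fractional part of $\theta$ is in $(0,\frac12)$ then $u=u^+$. If it is in $(\frac12,1)$ then $u=u^-$.

The *signals* of a relay are the nonincreasing functions $b_c(\theta)=[1-2(\theta-c)]_0^1$, for $c\in\{0,\frac12,1\}$. At a settled level, $b_c$ is $1$ if $\theta\le c$ and $0$ otherwise.

### 3.1 The two programs

Take one relay of height 1 with level $\sigma$, and two registers $X,X'$, each made of $n$ relays of height 1. Let $B=\{0,1\}^n$ and $B^*=B\setminus\{0\}$, and put
$$A_1=(\{\tfrac12\}\times B^*)\cup(\{1\}\times B),\qquad A_2=\{\tfrac12,1\}\times B^*.$$
For $X\in B$, set $f_1(1,X)=S(X)$, $f_2(1,X)=P(X)$ and $f_1(\frac12,X)=f_2(\frac12,X)=X$. Set $f_1=f_2=0$ at all other settled arguments. A settled triple $(\sigma,X,X')$ is *matched* if
$$(\sigma,X)\in A_1,\quad(\sigma,X')\in A_2,\quad X'=f_1(\sigma,X),\quad X=f_2(\sigma,X').$$

Let $C_1,C_2,C_3$ be circuits of two-input NAND gates that read the signals of these relays. They compute, respectively, $f_1(\sigma,X)$, $f_2(\sigma,X')$, and a bit that is $0$ exactly when the triple is matched. Represent each gate by a relay of height 2, whose intended level is the sum of its two input signals. Its signal $b_1$ is then the output of the gate. Let $\omega$ be the output signal of $C_3$.

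We order these relays in two ways.

- *Program 1* has inputs $\sigma,X$. It defines the gates of $C_1$, then $X'$ as the output of $C_1$, then the gates of $C_2$ and $C_3$.
- *Program 2* has inputs $\sigma,X'$. It defines the gates of $C_2$, then $X$ as the output of $C_2$, then the gates of $C_1$ and $C_3$.

Each program has $N$ definitions $\theta_i=T_i(\theta)$, where $T_i$ is a sum of $r_i$ signals of inputs or earlier relays. A settled vector $\theta$ is *$k$-correct* if it satisfies all the definitions of program $k$.

**Lemma 3.2** *Let $\theta$ be settled.*

1. *If $\omega=0$, then $\theta$ is 1-correct if and only if it is 2-correct.*
2. *If $\theta$ is $k$-correct and $\omega=0$, then the inputs of program $k$ lie in $A_k$.*
3. *If $\theta$ is $k$-correct, the inputs of program $k$ lie in $A_k$, and $\omega=1$, then the input register solves End of Line.*

*Proof:* If $\theta$ is correct for either program, the three circuits are evaluated correctly. Then $\omega=0$ means that the triple is matched, which gives 1 and 2.

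In 3, the triple would be matched if $\sigma=\frac12$, so $\sigma=1$. For $k=1$, either $P(S(X))\ne X$ or $S(X)=0$. In the latter case $X\ne0=P(S(X))$. For $k=2$, we have $X'\ne0$ and $S(P(X'))\ne X'$. ∎

In program $k$, give the $i$th defined relay the number $W_i=100^{N+1-i}$ and the thresholds $\pm W_i/4$. Put
$$s_k(\theta)=\sum_{i=1}^NW_ie_i,\qquad e_i=\theta_i-T_i(\theta)\in[-2,2].$$
Collecting terms, $s_k$ is a sum of functions of one level each. These functions are nondecreasing, and affine between consecutive settled levels. Since $\frac12-\frac2{99}>\frac13$, we have:

- **(R3)** If the first nonzero error is $e_j$ and $|e_j|\ge\frac12$, then $s_k$ has the sign of $e_j$ and $|s_k|>W_j/3$.

In particular, a settled $\theta$ has $s_k=0$ if it is $k$-correct, and $|s_k|>33$ otherwise. The next lemma shows that one scalar condition enforces the whole program.

**Lemma 3.3** *Suppose that the inputs of program $k$ are settled, and that its defined relays have the above thresholds and a common value $u$. If $|u+s_k(\theta)|\le5$, then $\theta$ is settled and $k$-correct.*

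*Proof:* Suppose that $u\ge W_N/4=25$, and let $i$ be the least index with $u\ge W_i/4$. The relays before $i$ are settled by (R2). Those after $i$ are at their top level by (R1), so their errors are nonnegative.

If some error before $i$ is nonzero, let $e_j$ be the first. Then $u<W_j/4$ and $|s_k|>W_j/3$, so $|u+s_k|>W_j/12>5$.

Otherwise, note that $T_i$ is an integer, so $e_i\notin(-\frac12,0)$ by (R2). If $e_i\ge0$, then $u+s_k\ge25$. If $e_i\le-\frac12$, then relay $i$ is not at its top level, so $u=W_i/4$ and $u+s_k<-W_i/12<-5$.

Each case contradicts the hypothesis, and the case $u\le-25$ is symmetric. Hence $|u|<25$. Then all levels are settled and $|s_k|<30$, so $\theta$ is $k$-correct. ∎

### 3.2 Passing from one hierarchy to the other

Let $s_0=100\sum_iX_i$. For each relay, take the largest modulus of its contribution to $s_0$, $s_1$ or $s_2$, and let $M_0$ be the sum of these numbers. Put $M=M_0+W_1+10$ and $R=2M$.

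We add two components. The *flag* is a relay of height 1 with level $\tau$. Its thresholds are either $(-1,-\frac12)$, called *closed*, or $(-1,M)$, called *open*. The *controller* is the polygonal line with nodes
$$(y_0,u)=(-R,-R),\ (0,0),\ (\tfrac32,-\tfrac32),\ (2,-2),\ (R+4,R).$$
On this line $|u-y_0|\le4$, and $u=-|y_0|$ when $y_0\le2$.

The following functions of a level are given by their values at $0,\frac12,1$, and are affine in between:
$$\chi=(0,\,n+1,\,-1),\quad\chi_1=(n+1,\,\tfrac12,\,-\tfrac12),\quad\chi_2=(n+1,\,\tfrac12,\,\tfrac12),\quad\Gamma=(M,\,1,\,-1).$$
We define three *colours*:
$$c_1=\chi_1(\sigma)+\sum_i\chi(X_i),\qquad c_2=\chi_2(\sigma)+\sum_i\chi(X'_i),$$
$$c_*=s_1(\theta)+M\omega+\Gamma(\tau)+M[2y_0-3]_0^1.$$
For settled $X$, the sum $\sum_i\chi(X_i)$ is $0$ at $X=0$, at most $-1$ on $B^*$, and at least $2$ outside $B$. Consequently:

- **(R4)** If the inputs of program $k$ are settled, then $c_k\neq0$, and $c_k<0$ exactly when they lie in $A_k$.

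A *frame* specifies a weight function, thresholds and a colour. We use the following ten frames. Thresholds that are not listed are $(-M,M)$; this applies in particular to the inputs of the program in force.

| Frame | Weight | Thresholds | Flag | Colour |
|---|---|---|---|---|
| 0 | $s_0$ | $\sigma$: $(-20,-10)$; each $X_i$: $(M,M+1)$ | closed | $c_1$ |
| 1 | $s_0$ | $\sigma$: $(-20,-10)$ | closed | $c_1$ |
| 2 | $s_0$ | | closed | $c_1$ |
| 3 | $s_1$ | program 1 | closed | $c_1$ |
| 4 | $s_1$ | program 1 | closed | $c_*$ |
| 5 | $s_1$ | program 1 | open | $c_*$ |
| 6 | $s_2$ | program 2 | open | $c_*$ |
| 7 | $s_2$ | program 2 | closed | $c_*$ |
| 8 | $s_2$ | program 2 | closed | $c_2$ |
| 9 | $s_2$ | program 2; $\sigma$: $(M,M+1)$ | closed | $c_2$ |

Weights and colours are sums of contributions of single components. The flag has weight $0$, and we give the controller the weight $y_0$.

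Number the nodes of component $a$ by $\varphi=0,\dots,J_a$, where $J_a\le9$. At the integer point $(v,\varphi)$, let $U_a$, $Y_a$ and $G_a$ be the value of $u$, the weight and the colour contribution at node $\varphi$ in frame $v$. Cut each unit square of $[0,9]\times[0,J_a]$ along a diagonal, and extend these three functions affinely to each triangle. Then $Y_a$ is nondecreasing in $\varphi$, and
$$U_a(v,0)=-R,\quad U_a(v,J_a)=R,\quad\sum_aY_a(v,0)\le-1,\quad\sum_aY_a(v,J_a)\ge1.\tag{2}$$

Between two frames, the level of a relay depends on $\varphi$ alone, and the relay obeys Definition 3.1 with linearly interpolated thresholds. At a settled level, its weight and colour are linearly interpolated too. A weight or colour that is the same in both frames keeps its formula at every level, settled or not.

**Definition 3.4** A *position* at time $v\in[0,9]$ is a choice of $u$ and of $\varphi_a\in[0,J_a]$ such that
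$$U_a(v,\varphi_a)=u\ \text{ for all }a,\qquad\Big|\sum_aY_a(v,\varphi_a)\Big|\le\tfrac14.$$
Its colour is $\sum_aG_a(v,\varphi_a)$.

**Theorem 3.5** *Every position at time 0 has negative colour, and every position at time 9 has positive colour. In a position of colour zero, one of the registers $X,X'$ solves End of Line.*

*Proof:* Let $s$ be the total weight of the relays. Every position satisfies
$$|y_0+s|\le\tfrac14,\qquad|u+s|\le5,\qquad|u|<M.\tag{3}$$
So relays with thresholds $(-M,M)$ are settled. Also, if $s=0$, then $|y_0|\le\frac14$ and $u\in[-\frac14,0]$. We examine the time intervals in turn.

*Times in $[0,1]$.* The upper threshold of $X_i$ is at least $M$, so $X_i\notin(0,\frac12)$. If $X=0$, then $|u|\le5$, so $\sigma=1$ and the colour is $-\frac12$. This is the only case at time 0, by (R1). If $X\ne0$, then $s\ge50$ and $u\le-45$. Thus $\sigma=0$, and the colour is at least $1$.

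*Times in $[1,2]$.* Now $X$ is settled, and the thresholds of $\sigma$ satisfy $u^-\le-20$ and $u^+\ge-10$. If $X=0$, then $u\ne u^-$. So $\sigma\in[0,\frac12]\cup\{1\}$, and the colour $\chi_1(\sigma)$ is nonzero. If $X\ne0$, then $u\ne u^+$. Either $\sigma=0$ and the colour is positive, or $\sigma\in[\frac12,1]$ and the colour is within $\frac12$ of a nonzero integer.

*Times in $[2,3]$.* Both $\sigma$ and $X$ are settled, so the colour is nonzero by (R4).

*Times in $[3,4]$ with $k=1$, and in $[7,8]$ with $k=2$.* By Lemma 3.3, $\theta$ is $k$-correct and $s=0$. The closed flag therefore has $\tau=1$, and
$$c_*=s_1+M\omega-1.$$
If $\omega=0$, then $s_1=0$ by Lemma 3.2. In that case $c_*=-1$, and $c_k<0$ by Lemma 3.2 and (R4). If $\omega=1$, then $c_*>0$. The colour is a convex combination of $c_k$ and $c_*$, so it can vanish only if $\omega=1$ and $c_k<0$. By (R4) and Lemma 3.2, the input register is then a solution.

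*Times in $[4,5]$ with $k=1$, and in $[6,7]$ with $k=2$.* Again $\theta$ is $k$-correct and $s=0$. Since $u\ne-1$, we have $\tau\in[0,\frac12]\cup\{1\}$. If $\omega=1$, the colour is positive. If $\omega=0$, then $s_1=0$ and the colour is $\Gamma(\tau)\ne0$.

*Times in $[5,6]$.* Here the order of the hierarchy changes, and Lemma 3.3 does not apply. Suppose that $c_*=0$. Since $s_1\ge-M_0$, $\omega\ge0$ and $\Gamma\ge-1$, we must have $y_0<2$ and $\tau\ne0$. The first gives $u=-|y_0|$, and the second gives $u\ge-1$ by (R1). Hence $|y_0|\le1$ and $|u|\le1$.

The threshold interval of each relay other than the flag contains $[-25,25]$, so $\theta$ is settled. Since $u\neq M$, we have $\tau\in[\frac12,1]$ and $|\Gamma(\tau)|\le1$. The equation
$$s_1+M\omega+\Gamma(\tau)=0$$
now forces $\omega=0$ and $|s_1|\le1$. By (R3), $\theta$ is 1-correct. By Lemma 3.2, it is also 2-correct. The weight $s$ is a convex combination of $s_1$ and $s_2$, so $s=0$. Then $u\ne-1$, the flag is settled, and $c_*=\Gamma(\tau)=\pm1$. This is a contradiction.

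*Times in $[8,9]$.* The register $X'$ is settled, and the upper threshold of $\sigma$ is at least $M$. If $\sigma=0$, the colour is positive; this is the only case at time 9. Otherwise $\sigma\in[\frac12,1]$, and the colour is an integer plus $\frac12$. ∎

## 4 Hardness for multimodal traffic cost operators

### 4.1 Two classes on parallel arcs

Each component now becomes an arc. The two equilibrium costs will encode $v$ and $u$, and the two demand equations will encode the weight and the colour.

**Theorem 4.1** *Under Assumption 2.1, computing an equilibrium for two classes on parallel arcs is PPAD-complete. For any rational $\rho\in(0,1)$, this remains true when each cost has at most 202 affine pieces and, on every piece,*
$$1-\rho\le\partial t_a^k/\partial x_a^l\le1+\rho\qquad(k,l=1,2).$$
*The reduction takes time polynomial in the sizes of the End of Line instance and of $\rho$. The number of arcs does not depend on $\rho$.*

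*Proof:* Membership is Lemma 2.3. Let the construction of Section 3 have $m-2$ components, and put $\eta=1/(36m+8R)$. We construct $m$ arcs.

*Step 1: extension to the plane.* Write $\bar v=[v]_0^9$ and $\bar\varphi=[\varphi]_0^{J_a}$. For each component, and for a small $\delta>0$, define on $\mathbb R^2$
$$u=U_a(\bar v,\bar\varphi)+\varphi-\bar\varphi,\qquad y=Y_a(\bar v,\bar\varphi)+\eta\bar\varphi+\varphi-\bar\varphi,\qquad g=v+\delta G_a(\bar v,\bar\varphi).$$
The term $v$ in $g$ will make the costs increasing. To cancel it in the sum over the arcs, add two arcs indexed by $\pm$. With $\hat\varphi=[\varphi]_{-2R}^{2R}$, they are given by
$$u=\varphi\mp\bar v,\qquad y=\eta\hat\varphi+\varphi-\hat\varphi,\qquad g=v\mp\tfrac m2\hat\varphi.$$

Suppose that all $m$ arcs have the same $(v,u)$, and that
$$\sum_ay_a=0,\qquad\sum_ag_a=0.\tag{4}$$
If $u>R$, then every component has $\varphi_a>J_a$, and $\varphi_\pm>0$. By (2), $\sum_ay_a>0$. The case $u<-R$ is excluded in the same way.

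So $|u|\le R$, $\varphi_a\in[0,J_a]$, and $\hat\varphi_\pm=\varphi_\pm=u\pm\bar v$. The first equation of (4) gives $|\sum_aY_a|\le\eta(9m+2R)=\frac14$. We therefore have a position at time $\bar v$. The second equation reads
$$m(v-\bar v)+\delta\sum_aG_a=0.$$
By Theorem 3.5, both terms are negative if $v<0$, and both are positive if $v>9$. Hence $v=\bar v$, the colour is zero, and we obtain a solution of End of Line.

*Step 2: increasing costs.* On each arc and for each $v$, the map $\varphi\mapsto y$ is an increasing bijection of $\mathbb R$. So $u$ and $g$ are continuous piecewise affine functions of $(v,y)$. Choose $\delta$ so small that $|\partial g/\partial v-1|\le\rho/4$ on every piece, with $y$ held fixed. On the arcs $\pm$ this derivative is exactly 1.

We may then solve for $v$, and write $v=V_a(g,y)$ and $u=H_a(g,y)$. These functions are piecewise affine on the images of at most $162$ triangles and $40$ unbounded cells. They satisfy $|\partial_gV_a-1|\le\rho/3$. Moreover, $|V_a-g|$ and $|H_a-y|$ are bounded by a number $C$.

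For a large $L\ge1$, put
$$\xi=(g-Ly,\ Ly),\qquad\tilde t_a(\xi)=\big(V_a,\ V_a+H_a/L\big).$$
Since $g=\xi^1+\xi^2$ and $y=\xi^2/L$, each of the four partial derivatives of $\tilde t_a$ differs from $\partial_gV_a$ by at most
$$(|\partial_yV_a|+|\partial_gH_a|+|\partial_yH_a|)/L.$$
Choose $L$ so that this is at most $\rho/2$. All slopes then lie in $[1-\rho,1+\rho]$.

*Step 3: equilibria are interior.* We have
$$\langle\tilde t_a(\xi),\xi\rangle=gV_a+yH_a\ge g^2+y^2-C(|g|+|y|).$$
If $\sum_a\langle\tilde t_a(\xi_a),\xi_a\rangle\le0$, the vector of all $g_a,y_a$ thus has Euclidean norm at most $C\sqrt{2m}$. Then $|\xi_a^k|\le\Delta:=2mC(L+1)$.

Let $\mathbf 4=(4,4)$. Give each class the demand $4m$, and set
$$t_a(x)=\tilde t_a\big(\Delta(x-\mathbf4)\big)/\Delta+(c,c),$$
with a common constant $c$ large enough for Assumption 2.1. The slopes are unchanged. For feasible $x$, we have shown that
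$$\sum_a\langle t_a(x_a),x_a-\mathbf4\rangle\le0\quad\Longrightarrow\quad x_a^k\ge3\ \text{ for all }a,k.\tag{5}$$
By (1), every equilibrium satisfies the left-hand inequality. Both classes therefore use every arc, and all arcs have the same pair of costs. So they have the same $(v,u)$, and the demand equations are (4). Step 1 gives a solution of End of Line.

The constants $\delta,C,L,c$ are obtained from a bounded number of affine pieces per arc. They have polynomial bit length and can be computed in polynomial time. ∎

By Lemma 2.4, computing an $\varepsilon$-equilibrium of these instances is also PPAD-hard when $\varepsilon$ is given in binary.

### 4.2 Affine costs

Because the slopes in Theorem 4.1 are close to 1, each arc can be replaced by a short chain of blocks with affine costs. Fix $Q\ge1$, and in this subsection put $\vartheta=1/(7Q)$ and $s=x^1+\vartheta x^2$.

**Lemma 4.2** *Let $\alpha,\delta>0$, $0<b\le\alpha\vartheta$ and $e\in\{-1,1\}$. Let $h_1,h_2$ be affine functions of $s$ with $|h_i'|<\alpha$, such that $bx^2-h_i(s)<\alpha\vartheta$ on $[1,Q]^2$. There is a series-parallel block of four arcs, with affine costs and nonnegative coefficients, that has two properties.*

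1. *For demands $x\in[1,Q]^2$, the cost of class 1 in every equilibrium is*
$$\alpha s+e\min\big(bx^2,h_1(s),h_2(s)\big).$$
2. *For demands in $[0,Q]^2$, every path costs at most $4\alpha Q$ for class 1, and at most $\delta$ for class 2.*

*Proof:* Arc 3 is followed by the parallel arcs 1 and 2, and arc 0 bypasses all three. Path $i$ is the path through arc $i$, for $i=0,1,2$. Let $w_i,z_i$ be the flows of classes 1 and 2 on arc $i$, and let $z=z_1+z_2$.

Class 1 pays nothing on arc 3, and pays $p_i=3\alpha w_i+3\beta_iz_i$ on arc $i\le2$. Here
$$\beta_0=\alpha\vartheta+eb,\qquad\beta_1=\beta_2=\alpha\vartheta-e(\alpha\vartheta-b),$$
and these numbers lie in $[0,2\alpha\vartheta]$. This gives the bound for class 1 in property 2.

Let $x\in[1,Q]^2$. Some path has $w_i\ge\frac13$ and costs at least $\alpha$. A path with $w_i=0$ would cost at most $6\alpha\vartheta Q<\alpha$. So class 1 uses all three paths, at a common cost $\pi$. Averaging the $p_i$ gives
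$$\pi=\alpha s+e\mu,\qquad\mu:=bx^2-\alpha\vartheta z.$$

Define the affine function $\tilde h_i$ by $\tilde h_i(\alpha s+eh_i(s))=h_i(s)$. Class 2 pays $bz_0$ on arc 0, $(\alpha\vartheta-b)z$ on arc 3, and $\tilde h_i(p_i)$ on arc $i=1,2$. Add $\gamma(p_i+1)$ on arcs $i=0,1,2$, with $\gamma$ so large that all coefficients are nonnegative. At equilibrium this addition is the same on the three paths. For class 2, the cost of path $i$ minus that of path 0 is
$$\tilde h_i(\pi)-\mu=\frac{\alpha}{\alpha+eh_i'}\,\big(h_i(s)-\mu\big).$$

If $z>0$, then $h_i(s)\le\mu$ for some $i$. This gives $\alpha\vartheta z\le bx^2-h_i(s)<\alpha\vartheta$, so $z<1\le x^2$. Class 2 therefore always uses path 0. It follows that $\mu\le h_1(s),h_2(s)$, with one equality if $z>0$. Also $\mu\le bx^2$, with equality if $z=0$. Thus $\mu$ is the stated minimum.

Finally, multiply all costs of class 2 by a small positive factor. This does not change the equilibria of the block, and it gives the bound $\delta$. ∎

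**Theorem 4.3** *Computing an equilibrium for two classes on a series-parallel network, with affine costs having nonnegative coefficients, is PPAD-complete. The network can be taken to be a parallel composition of subnetworks of bounded size.*

*Proof:* Membership is Lemma 2.3. Take the instance of Theorem 4.1, with $Q=4m$ and $\rho=\rho_0/Q^2$, where $\rho_0$ is a small absolute constant. Call an affine function *small* if its slopes are $O(\rho)$ and its values on $[1,Q]^2$ are $O(\rho Q)$, with absolute implied constants.

*Step 1: decomposition of a cost.* Consider $t_a^1-x^1-x^2$ on $[1,Q]^2$. After subtracting a constant, all of its pieces on this square are small.

A piecewise affine function of two variables is an integer combination of maxima of at most three of its pieces (Koutschan et al., 2023, Theorem 2.4, refining Wang and Sun, 2005). Their construction, applied to the max–min formula, produces a bounded number of terms, since the number of pieces is bounded.

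Consider one term $\max(p_0,p_1,p_2)$ in the coordinates $(s,x^2)$. Order the $p_i$ by their coefficients of $x^2$. Let $\bar p$ be a convex combination of $p_0$ and $p_2$ with the same coefficient as $p_1$. Since $\bar p$ lies between $p_0$ and $p_2$,
$$\max(p_0,p_1,p_2)=\max(p_0,p_1,\bar p)+\max(p_2,p_1,\bar p)-\max(p_1,\bar p).$$
Up to a small affine function, each maximum on the right has the form $\max(bx^2,h_1(s),h_2(s))$. If $b\le0$, it equals $-\min(-bx^2,-h_1,-h_2)$. If $b>0$, expand it into minima by inclusion–exclusion, and write $\min(h_1,h_2)=h_1+\min(0,h_2-h_1)$.

On the square, $t_a^1-x^1-x^2$ is therefore the sum of a constant, a small affine function, and at most $n_0$ terms
$$\pm\min\big(bx^2,h_1(s),h_2(s)\big),\qquad b\ge0.$$
Here $n_0$ is an absolute constant, and all the arguments are small. Where $b=0$, we replace it by a tiny positive number, at the price of an arbitrarily small error.

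*Step 2: the routes.* Put $\alpha=1/(2n_0)$. If $\rho_0$ is small enough, Lemma 4.2 applies to every term. Connect the resulting blocks in series. The part of $t_a^1$ that they do not supply is affine, with slopes at least $\frac12-O(\rho)>0$. Put this part on one more arc in series, free for class 2. Adding one large constant to all the $t_a^k$ makes its constant term nonnegative. Do the same for $t_a^2$ with the classes exchanged, and join the two chains in series.

For demands in $[1,Q]^2$, the equilibrium costs of this chain are as close to $t_a$ as we wish. For demands in $[0,Q]^2$, they lie between $0$ and a bound $C'$ that does not depend on the accuracy.

Let $E>C'$, and append two parallel arcs with cost vectors $(Ex^1,Ex^2)$ and $(2E,2E)$. Their equilibrium cost for class $k$ is $E\min(x^k,2)$. Call the result *route $a$*, and connect the $m$ routes in parallel.

*Step 3: equilibria.* An equilibrium of this network restricts to an equilibrium of every block. For each class, some route carries at least 4 units, and so costs at least $2E$. A route carrying less than 1 unit would cost less than $C'+E<2E$. So all route flows lie in $[1,Q]^2$. They form an $\varepsilon$-equilibrium, for any prescribed $\varepsilon>0$, of the parallel arcs with costs
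$$\hat t_a^k(x)=t_a^k(x)+E\min(x^k,2).$$

Choose $\varepsilon$ by Lemma 2.4, and compute an exact equilibrium $x$ for $\hat t$. We have $(\min(x_a^k,2)-2)(x_a^k-4)\ge0$ and $\sum_a(x_a^k-4)=0$. So (1) for $\hat t$ implies the left-hand inequality of (5). All flows are thus at least 3. The added term is then constant, and $x$ is an equilibrium for $t$. ∎

Additional classes can take the place of the additional nodes.

**Theorem 4.4** *There is an absolute constant $K_0$ such that computing an equilibrium for $K_0$ classes on parallel arcs, with affine costs having nonnegative coefficients, is PPAD-complete.*

*Proof:* Membership is Lemma 2.3. The max–min formulas of Theorem 4.1 have bounded size. So, for an absolute constant $N_0$, the costs on each arc can be written as
$$z_j=\max\big(0,\lambda_j(x,z_1,\dots,z_{j-1})\big)\quad(1\le j\le N_0),\qquad t^k=\ell^k(x,z),$$
with affine functions $\lambda_j,\ell^k$ that depend on the arc. Choose $C$ so that, on every arc, $x^1+x^2+\sum_jz_j<C$ whenever $x\in[0,4m]^2$ and $0\le z_j\le\max(0,\lambda_j)$ for all $j$.

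Introduce one auxiliary class with flow $z_j$ for each $j$, and one more auxiliary class, the *filler*. Each has demand $mC+1$. Let $F$ be the total flow of all classes on an arc, and let $E$ exceed the moduli of all slopes of the $\lambda_j$ and $\ell^k$. The costs on that arc are:

- $\ell^k+E(F-C)$ for the original class $k$;
- $z_j-\lambda_j+E(F-C)$ for the auxiliary class $j$;
- $F-C$ for the filler.

Add one outside arc, with cost $0$ for the auxiliary classes and a prohibitively large constant cost for the original classes. All slopes are nonnegative. A common additive constant makes the constant terms nonnegative too.

Consider an equilibrium. Wherever the filler is present on an original arc, $F\le C$. So it must also use the outside arc, and then $F\ge C$ on every original arc. If $z_j>0$, the cost of class $j$ is at most $0$, which gives $z_j\le\lambda_j$. By the choice of $C$, the filler is present on every original arc, and $F=C$ there.

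Class $j$ must therefore also use the outside arc. Its equilibrium condition becomes $z_j=\max(0,\lambda_j)$. The original classes thus face the costs $t_a^k$, and their flows form an equilibrium of the original instance. ∎

## 5 Algorithms that do not require monotonicity

The weights $W_i$ are exponentially large. The following standard kind of dynamic program shows that large numbers, or very fine accuracy, are needed for hardness.

Let the network have $m$ arcs. Let $d$ bound the demands, $\Lambda$ the slopes, and $T$ the arc costs at feasible flows.

**Tabulation method**

1. Divide each demand into $1+\lceil8K\Lambda dm^2/\varepsilon\rceil$ equal units. Round arc costs down to multiples of $\varepsilon/(8m)$.
2. The *record* of a flow in a subnetwork lists three numbers for each class: the throughput, the least rounded path cost, and the greatest rounded cost of a used path ($-\infty$ if there is none). For each arc, list the records of all flows made of whole units.
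3. Work up the decomposition, keeping one flow for each record. In series, combine records with equal throughputs and add the costs. In parallel, add the throughputs, and take the minimum of the least costs and the maximum of the greatest costs. Discard throughputs above the demands.
4. Return a flow that meets the demands, and whose two recorded costs differ by at most $\varepsilon/2$ for each class.

**Theorem 5.1** *Under Assumption 2.1, for fixed $K$ and a series-parallel network, the tabulation method finds an $\varepsilon$-equilibrium in time polynomial in the input size and in $(T+\Lambda d)/\varepsilon$.*

*Proof:* Decompose an equilibrium into at most $m$ paths per class. Round the path flows to whole units, preserving the demands and using no new path. Each arc cost changes by at most $\varepsilon/(8m)$. Every rounded path cost is then within $\varepsilon/4$ of its equilibrium value, so this flow passes the test of step 4.

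Conversely, rounding changes a path cost by at most $\varepsilon/8$. Any flow that passes the test is therefore an $\varepsilon$-equilibrium. Step 3 finds every attainable record, and for fixed $K$ the number of records is polynomial. ∎

Wynter (2001, Remark 4.1) proposes checking nested monotonicity on single arcs, as an approximate test. For two classes on one arc, the nested cost of class 2 has slope $\det\nabla t_a/(\partial t_a^1/\partial x^1)$. We therefore say that an arc *passes the one-arc test* if $\det\nabla t_a>0$ on every piece. Since the slopes are nonnegative, both diagonal entries are then positive.

**Theorem 5.2** *Consider two classes under Assumption 2.1, and suppose that every arc passes the one-arc test. On parallel arcs, an equilibrium can be computed in polynomial time. On parallel routes of two arcs each, the problem is PPAD-complete.*

*Proof:* Fix costs $\pi\in\mathbb R^2$, and consider on one arc the conditions
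$$x\ge0,\qquad t_a(x)\ge\pi,\qquad\langle x,t_a(x)-\pi\rangle=0.$$
Those for class 1 determine $x^1$ as a continuous function of $x^2$. Along this curve, $t_a^2$ has the positive nested slope where $x^1>0$, and the slope $\partial t_a^2/\partial x^2>0$ where $x^1=0$. So there is exactly one solution $x_a(\pi)$.

Each choice of a piece and a support gives a polygon of values of $\pi$ on which $x_a(\pi)$ is affine. As in Meunier and Pradeau (2014), enumerate the polynomially many cells cut out by the boundary lines of these polygons. In each cell, solve $\sum_ax_a(\pi)=(d^1,d^2)$ by linear programming.

For the second statement, membership is Lemma 2.3. Take $\rho=\frac14$ in Theorem 4.1, and replace each arc by two arcs in series, with costs
$$\big(t_a^1-\tfrac12x^1,\ \tfrac12x^2\big)\qquad\text{and}\qquad\big(\tfrac12x^1,\ t_a^2-\tfrac12x^2\big).$$
Their Jacobians are triangular with positive diagonals, and their costs add up to $t_a$. ∎

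## 6 Conclusions

Exact computation of a multimodal equilibrium is hard even when the network and the number of classes are minimal. Two classes on parallel arcs suffice, with piecewise affine costs whose slopes are arbitrarily close to those of the single-class model. With affine costs, two classes on a series-parallel network suffice.

For a fixed number of classes on these networks, a running time polynomial in $1/\varepsilon$, for costs and demands of bounded size, needs no monotonicity. A running time polynomial in the input size and in $\log(1/\varepsilon)$ needs some further hypothesis on the costs, unless PPAD is solvable in polynomial time. For two classes, the one-arc test is such a hypothesis on parallel arcs. It is no longer sufficient when each route has two arcs.

The complexity of two classes with affine costs on parallel arcs remains open, as does the least possible value of $K_0$ in Theorem 4.4.
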